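\documentclass[12pt]{amsart}
\usepackage[text={420pt,660pt},centering]{geometry}
\usepackage{amssymb,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\numberwithin{equation}{section}
\numberwithin{proposition}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\renewcommand{\t}{\mathsf{t}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
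\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\conv}{conv}

\begin{document}

\title{A Hamilton-Jacobi equation for spin glasses of large degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider the Ising spin glass with independent centered Gaussian couplings of variance $1/D$, and no external field, on an arbitrary $D$-regular graph. We show that at every temperature its free energy is given by the Parisi formula, up to an error bounded by a negative power of $D$. In particular, the free energy of the Edwards-Anderson model increases to that of the Sherrington-Kirkpatrick model as the dimension grows. The proof rests on an approximate Hamilton-Jacobi equation on paths of $N\times N$ matrices, where $N$ is the number of spins. We derive this equation, and a variational formula, for Gaussian polynomial Hamiltonians of bounded degree whose coefficients may be correlated, under bounds expressing that no pair of directions interacts strongly. In this generality the results concern the free energy in which the disorder-averaged law of the configuration is prescribed, and this law is assumed to be concentrated.
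\end{abstract}

\maketitle

\section{Motivation}

Mourrat \cite{M} proposed to study a mean-field disordered system by showing that its free energy, enriched with a few extra parameters, almost solves a Hamilton-Jacobi equation. He carried this out for rank-one inference, with the Parisi formula as the long-term target. In his account, the equation closes because a mean-field model is described by a short list of macroscopic observables. The purpose of this paper is to show that for spin glasses the equation still closes when no such list is available. This takes the Parisi formula from the complete graph to every regular graph of large degree.

\smallskip

A system without disorder suggests how this could happen. Let $A$ be a symmetric matrix, give each site its own field, and set
\[
\mathsf F(t,y):=\log\sum_{x\in\{\pm1\}^N}\exp\left(t\,x\cdot Ax+y\cdot x\right),\qquad y\in\R^N.
\]
Differentiation gives
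\[
\partial_t\mathsf F-\nabla\mathsf F\cdot A\nabla\mathsf F=\tr\left(A\nabla^2\mathsf F\right).
\]
If $DA$ is the adjacency matrix of a $D$-regular graph, then $\tr A^2=N/D$. The right side is thus $O(N/\sqrt D)$ wherever the Hessian has eigenvalues of order one. No symmetry of the graph is involved. The price is that the equation is posed in dimension $N$, so that one must work at fixed $N$ with estimates that do not depend on the dimension. Without disorder, mean-field approximations at this level of generality are well understood \cite{CD,BaMu,Eldan}.

\smallskip

For spin glasses, the known results use much more structure. The Parisi formula for the complete graph is due to Guerra, Talagrand and Panchenko \cite{Guerra,Tal,Pan14}. It extends to Kac interactions with a positive definite kernel \cite{GT,FT} and to random graphs of large degree \cite{DMS}. Models with finitely many species were solved in \cite{Pan15} under a convexity assumption. The Hamilton-Jacobi approach to non-convex models was started in \cite{Mnc}, and the limit free energy has recently been identified for multi-species and vector models \cite{CIM,CM,BM,CHI,Int}. In these non-convex models there are finitely many species, inside which the sites are exchangeable.

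\smallskip

The nearest-neighbor model on $\Z^d$ belongs to none of these classes. Its interaction is not positive definite, and two sites share at most two neighbors, so there are no blocks that could serve as species. We will use the whole $N\times N$ second moment matrix of the magnetization as the order parameter. Most of the work goes into showing that this matrix determines the derivative of the free energy with respect to the strength of the interaction.

\section{Diffuse Hamiltonians, main results}
\label{s.results}

We start with the most concrete statement. Fix an integer $p\ge1$, and let $s=(s_e)$ be nonnegative weights indexed by the nonempty sets $e\subseteq\{1,\dots,N\}$ with $|e|\le p$. With $(Z_e)$ independent standard Gaussians and $x_e:=\prod_{i\in e}x_i$, we set
\[
f(s):=\frac1N\,\E\log\sum_{x\in\{\pm1\}^N}2^{-N}\exp\Big(\sum_e\sqrt{s_e}\,Z_e\,x_e\Big).
\]
Let $\xi(q)=\sum_{j=1}^pc_jq^j$ with $c_j\ge0$. We call $s$ \emph{$\xi$-regular} if
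\[
\sum_{e\ni i,\ |e|=j}s_e=jc_j\qquad\text{for every site $i$ and every $j\le p$.}
\]
The $\xi$-regular weights that depend only on $|e|$ define the mixed $p$-spin model. For these weights, $f(s)$ converges as $N\to\infty$, by \cite{Guerra,Tal,Pan14}, to
\[
\cP(\xi):=\inf_{\mu}\Big(\E\,u_\mu\big(0,\sqrt{c_1}\,z\big)-\frac12\int_0^1q\,\xi''(q)\,\mu([0,q])\,dq\Big).
\]
Here $z$ is a standard Gaussian, $\mu$ ranges over probability measures on $[0,1]$, and $u_\mu$ solves $\partial_qu+\frac12\xi''(q)\big(\partial_y^2u+\mu([0,q])(\partial_yu)^2\big)=0$ with $u(1,y)=\log\cosh y$.

\begin{theorem}[Parisi formula on regular hypergraphs]
\label{t.parisi}
There exists $C<\infty$, depending only on $p$ and $\xi$, with the following property. If $N\ge1$, $\delta>0$, and $s$ is $\xi$-regular with $\sum_{e\supseteq\{i,j\}}s_e\le\delta$ for all $i\ne j$, then
\[
\cP(\xi)-C\delta^{\frac1{100p}}\le f(s)\le\cP(\xi).
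\]
\end{theorem}

The content of the theorem is the lower bound; the upper bound follows quickly from concavity in the weights. For a finite simple $D$-regular graph $\mathsf G$, let $f_{\mathsf G}(\beta)$ be the value of $f$ when every edge has weight $\beta^2/D$. We write $\cP(\beta)$ for $\cP(\xi)$ with $\xi(q)=\beta^2q^2/2$, and $\mathsf P_*:=\lim_{\beta\to\infty}\cP(\beta)/\beta\approx0.763$.

\begin{corollary}[Edwards-Anderson model]
\label{c.ea}
For every $\beta>0$ there exists $C<\infty$ such that every $D$-regular graph satisfies
\[
\cP(\beta)-CD^{-\frac1{200}}\le f_{\mathsf G}(\beta)\le\cP(\beta).
\]
The ground state energy $(N\sqrt D)^{-1}\,\E\max_x\sum_{ij\in\mathsf G}Z_{ij}x_ix_j$ is at most $\mathsf P_*$, and tends to $\mathsf P_*$ as $D\to\infty$, uniformly over the graph. On the torus $(\Z/\ell\Z)^d$, the free energy increases to $\cP(\beta)$ as $d\to\infty$, uniformly in $\ell\ge3$.
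\end{corollary}

We now describe the general setting. We write $|\cdot|$ and $\cdot$ for the Euclidean norm and scalar product of vectors, matrices and tensors. Symmetric matrices are ordered as quadratic forms. Fix $K\ge1$. Let $P$ be a centered probability measure with finite support $S\subseteq\R^N$ and covariance $\Sigma$. We assume that
\begin{equation}
\label{e.prior}
\max_{x\in S}|x|\le K\sqrt N,\qquad\Sigma\le K\,\Id,\qquad W_1(\nu,P)\le K\big(N\,\KL(\nu\,|\,P)\big)^{\frac14}
\end{equation}
for every probability measure $\nu$ on $S$, where $W_1$ is the Wasserstein distance for $|\cdot|$. By Marton's inequality \cite{Marton}, centered product measures on $[-1,1]^N$ satisfy \eqref{e.prior} with $K=2$.

\smallskip

Our Hamiltonian is $x\mapsto Z\cdot\Phi(x)$, where $Z$ is a standard Gaussian vector in $\R^n$, the integer $n$ is arbitrary, and $\Phi:\R^N\to\R^n$ is a polynomial of degree at most $p$. Every centered Gaussian random polynomial has this form. For $0\le a\le j$, contracting $a$ of the indices of $D^j\Phi(u)\in\R^n\otimes(\R^N)^{\otimes j}$ against $v\in(\R^N)^{\otimes a}$ gives a tensor $D^j\Phi(u)[v]\in\R^n\otimes(\R^N)^{\otimes(j-a)}$. We set
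\[
|D^j\Phi(u)|_a:=\sup_{|v|\le1}\big|D^j\Phi(u)[v]\big|,
\]
so that $|\cdot|_0$ is the Euclidean norm. We say that $\Phi$ is \emph{$\eps$-diffuse} if, on the convex hull $\conv S$ and for all $0\le a\le j\le p$,
\begin{equation}
\label{e.diffuse}
|D^j\Phi|_a\le
\begin{cases}
K\sqrt N&\text{if }a=0,\\
K&\text{if }a=1,\\
\eps&\text{if }a\ge2.
\end{cases}
\end{equation}
The first two bounds fix the scale, and the third is the mean-field assumption. None of them refers to a basis. For hypergraphs they reduce to bounded degrees and small codegrees. They are preserved, up to constants, when $\Phi$ is composed with a linear map of bounded operator norm. The couplings $Z_e$ may therefore have any correlation matrix of bounded operator norm. If $Z\cdot\Phi(x)=x\cdot Xx$ for a symmetric Gaussian matrix $X$, then $\frac12|D^2\Phi|_1$ and $\frac12|D^2\Phi|_2$ are the parameters $\sigma(X)$ and $v(X)$ that govern intrinsic freeness in \cite{BBvH}.

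\smallskip

We study the free energy with prescribed marginal,
\begin{equation}
\label{e.G}
G(\Phi):=\inf_{w\in\R^S}\Big(\E\log\sum_{x\in S}P(x)\,e^{Z\cdot\Phi(x)-w(x)}+\int w\,dP\Big).
\end{equation}
The optimal $w$ is the one for which the Gibbs measure has expectation $P$. Suppose that a group acts transitively on $S$ and preserves both $P$ and the law of the Hamiltonian. By convexity $w=0$ is then optimal, and $G(\Phi)$ is the usual quenched free energy. This is the case in Theorem~\ref{t.parisi}, the group being that of sign changes.

\smallskip

To enrich the system, fix an integer $k\ge3$ and set $\zeta_l:=l/k$. Let $\cQ$ be the cone of paths $h=(h_0,\dots,h_{k-1})$ of symmetric $N\times N$ matrices with $0\le h_0\le\dots\le h_{k-1}$. We use the scalar product $\la h,h'\ra:=k^{-1}\sum_lh_l\cdot h'_l$, and we write $a_0:=h_0$ and $a_l:=h_l-h_{l-1}$ for the increments. Let $g_0,\dots,g_{k-1}$ be centered Gaussian vectors with covariances $a_0,\dots,a_{k-1}$, independent of one another and of $Z$. For $t\ge0$ and $w\in\R^S$, define
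\begin{equation}
\label{e.recursion}
\begin{gathered}
X_k:=\log\sum_{x\in S}P(x)\exp\Big(\sqrt t\,Z\cdot\Phi(x)+\sum_{l=0}^{k-1}g_l\cdot x-w(x)\Big),\\
X_l:=\zeta_l^{-1}\log\E_l\,e^{\zeta_lX_{l+1}}\quad(1\le l\le k-1),\qquad X_0:=\E X_1,
\end{gathered}
\end{equation}
where $\E_l$ integrates over $g_l$ only. We set
\begin{gather*}
G(t,h):=\inf_w\Big(X_0+\int w\,dP\Big),\\
F(t,h):=t\int|\Phi|^2\,dP+h_{k-1}\cdot\Sigma-2G(t,h),\qquad\psi(h):=F(0,h).
\end{gather*}
Thus $F(1,0)=\int|\Phi|^2dP-2G(\Phi)$, and $\psi$ involves only linear fields. The nonlinearity of the equation is defined for a matrix $Q\ge0$ by
\begin{equation}
\label{e.H}
\sH(Q):=\sum_{j=0}^p\frac1{j!}\big|(Q^{1/2})^{\otimes j}D^j\Phi(0)\big|^2.
\end{equation}
For a path $Q\in\cQ$ we set $\sH(Q):=k^{-1}\sum_l\sH(Q_l)$.

\begin{theorem}[Hopf formula]
\label{t.hopf}
There exists $C(p,K)<\infty$ such that the following holds. If $P$ satisfies \eqref{e.prior} and $\Phi$ is $\eps$-diffuse with $\eps\le k^{-25p}$, then
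\[
\Big|F(1,0)-\sup_{Q\in\cQ,\ Q_{k-1}\le\Sigma}\ \inf_{h\in\cQ}\big(\psi(h)-\la h,Q\ra+\sH(Q)\big)\Big|\le\frac{CN}{\sqrt k}.
\]
\end{theorem}

For hypergraphs that need not be regular, this becomes a formula for $f(s)$ with one scalar path per site; see Proposition~\ref{p.profile}. The theorem is derived from the next estimate. Set
\[
L:=K^2e^K,\qquad h^\circ_l:=\frac{l+1}{k^2}\,\Id,\qquad\mathcal C:=h^\circ+\{h\in\cQ:\ h_{k-1}\le L\,\Id\}.
\]

\begin{proposition}[Approximate HJ, uniformly in the dimension]
\label{p.hj}
Under the assumptions of Theorem~\ref{t.hopf}, we have on $[0,1]\times\mathcal C$ that
\[
\big|\partial_tF-\sH(\nabla_hF)\big|\le\frac{CN}{\sqrt k}.
\]
\end{proposition}

We also use the following property, which requires neither \eqref{e.prior} nor \eqref{e.diffuse}.

\begin{proposition}[Convexity]
\label{p.convex}
The function $F$ is convex on $[0,\infty)\times\cQ$.
\end{proposition}

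Several parts of this scheme come from earlier work. The enrichment is that of \cite{Mnc}. Convexity properties of this type underlie the Hopf formulas of \cite{CIM,CM,BM,CHI,Int}, and constraints on the magnetization or on the law of the spins are used in \cite{BM,CHI}. We claim no priority for Proposition~\ref{p.convex}, and we prove it because we need it on an arbitrary state space. For a fixed number of species, approximate equations at sufficiently regular paths are obtained in \cite{BM,CHI}. Tangent planes at the two ends of the interpolation are used in \cite{Int}, and joint convexity was exploited earlier for inference in \cite{CMX}. The contribution of this paper is Proposition~\ref{p.hj}, in which the order parameter has unbounded dimension and no exchangeability is assumed, together with its consequences.

\smallskip

Our results do not imply that there is a phase transition in any fixed dimension. Also, without a transitive symmetry, for instance under a deterministic external field, $G(\Phi)$ is in general only a lower bound for the usual free energy.

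\smallskip

Section~\ref{s.basic} collects identities and estimates for the enriched system. Proposition~\ref{p.hj} is proved in Section~\ref{s.hj} and Theorem~\ref{t.hopf} in Section~\ref{s.hopf}. Section~\ref{s.graphs} treats hypergraphs, and Appendix~\ref{s.convex} contains the proof of Proposition~\ref{p.convex}. From now on, $C$ and the constants in $O(\cdot)$ depend only on $p$ and $K$.

\section{The tilted measure and first estimates}
\label{s.basic}

The function $w\mapsto X_0+\int w\,dP$ is unchanged when a constant is added to $w$. Modulo constants it is strictly convex, and it is coercive because $X_0\ge\log\int e^{-w}dP$ by Jensen's inequality. We let $w$ be its unique minimizer with $\int w\,dP=0$. It depends continuously on $(t,h)$. By the envelope theorem, $G$ is continuously differentiable up to the boundary of its domain, and its derivatives can be computed at fixed $w$.

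\smallskip

Write the random field in \eqref{e.recursion} as $\omega\cdot\sigma(x)$, where $\omega$ is a standard Gaussian vector and
\[
\sigma(x):=\big(\sqrt t\,\Phi(x),\,a_0^{1/2}x,\dots,a_{k-1}^{1/2}x\big).
\]
We define a law $\bP$ for the pair $(\omega,x)$, with expectation $\bE$. First tilt the law of $\omega$ by $\prod_{l=1}^{k-1}e^{\zeta_l(X_{l+1}-X_l)}$, and then draw $x$ from the Gibbs measure associated with $X_k$. The density of $\bP$ with respect to the product of the Gaussian measure and $P$ is
\begin{equation}
\label{e.density}
\exp\Big(\omega\cdot\sigma(x)-w(x)-\frac1k\sum_{l=1}^kX_l\Big).
\end{equation}
The tilt does not change the law of $(Z,g_0)$. The optimality of $w$ says that $x$ has law $P$ under $\bP$. For $0\le l\le k-1$, let $\cF_l$ be generated by $Z,g_0,\dots,g_l$, and set
\[
m_l:=\bE[x\,|\,\cF_l],\qquad Q_l:=\bE[m_lm_l^\t].
\]
Since $(m_l)$ is a martingale, we have $Q\in\cQ$ and $Q_{k-1}\le\Sigma$.

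\begin{lemma}[Derivatives]
\label{l.deriv}
We have
\begin{equation}
\label{e.deriv}
\partial_tF=\frac1k\sum_{l=0}^{k-1}\bE\big|\bE[\Phi(x)\,|\,\cF_l]\big|^2,\qquad\nabla_hF=Q.
\end{equation}
If $1\le j\le k-1$ and $a_j$ is invertible, then the matrix $M_j:=a_j^{-1}g_jx^\t$ satisfies
\begin{equation}
\label{e.ibp}
\bE[M_j\,|\,\cF_{j-1}]=\bE\Big[xx^\t-\frac1k\sum_{i=j}^{k-1}m_im_i^\t\ \Big|\ \cF_{j-1}\Big].
\end{equation}
Moreover, the gradient of $G$ in $a_j$, the other increments being fixed, is $\frac12\bE M_j$.
\end{lemma}

\begin{proof}
View $X_{l+1}$ as a function of the field accumulated up to level $l$, which is a vector of $\R^S$. Its gradient is the conditional law $\mu_l$ of $x$ given $\cF_l$. Set $T_l:=\nabla^2X_{l+1}+\zeta_l\mu_l\mu_l^\t$. Differentiating \eqref{e.recursion} twice gives
\[
T_{k-1}=\diag(\mu_{k-1})-\tfrac1k\mu_{k-1}\mu_{k-1}^\t,\qquad T_{l-1}=\bE[T_l\,|\,\cF_{l-1}]-\tfrac1k\mu_{l-1}\mu_{l-1}^\t,
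\]
and hence
\[
T_l=\diag(\mu_l)-\frac1k\sum_{i=l}^{k-1}\bE[\mu_i\mu_i^\t\,|\,\cF_l].
\]
By the heat equation, the gradient of $X_0$ with respect to the covariance of the field added at level $l$ is $\frac12\bE T_l$. This covariance is $x\cdot a_lx'$, plus $t\,\Phi(x)\cdot\Phi(x')$ if $l=0$. We obtain the formula for $\partial_tF$, and also
\[
\nabla_{a_l}G=\frac12\Big(\Sigma-\frac1k\sum_{i\ge l}Q_i\Big).
\]
Summation by parts gives $\nabla_hF=Q$. Finally, Gaussian integration by parts in $g_j$ shows that the left side of \eqref{e.ibp} is the conditional expectation of $\sum_{y,y'\in S}T_j(y,y')\,yy'^{\t}$, which is the right side.
\end{proof}

\begin{lemma}[Exponential moments]
\label{l.exp}
Let $Y(Z,g_0,\dots,g_{k-1},x)$ grow at most linearly, and let $(X_l^Y)$ be given by \eqref{e.recursion} with $Y$ added in the exponent. For $1\le l\le k$,
\begin{equation}
\label{e.exp}
\bE\big[e^{\zeta_lY}\,\big|\,\cF_{l-1}\big]\le e^{\zeta_l(X_l^Y-X_l)}.
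\end{equation}
If $1\le j\le k-1$ and $a_j\ge k^{-2}\Id$, then for every $\theta\in\R^N$,
\begin{equation}
\label{e.subg}
\bE\big[e^{\theta\cdot(x-m_j)}\,\big|\,\cF_{j-1}\big]\le e^{2k^4|\theta|^2}.
\end{equation}
\end{lemma}

\begin{proof}
For $l=k$, \eqref{e.exp} is an identity. If it holds at $l+1$, then
\[
e^{\zeta_l(X_l^Y-X_l)}=\bE\big[e^{\zeta_l(X_{l+1}^Y-X_{l+1})}\,\big|\,\cF_{l-1}\big]\ge\bE\Big[\bE\big[e^{\zeta_{l+1}Y}\,\big|\,\cF_l\big]^{\zeta_l/\zeta_{l+1}}\,\Big|\,\cF_{l-1}\Big],
\]
and Jensen's inequality gives \eqref{e.exp} at $l$. Now choose
\[
Y=\theta\cdot x-\zeta_j^{-1}\big(\theta\cdot a_j^{-1}g_j+\tfrac12\theta\cdot a_j^{-1}\theta\big).
\]
The first term shifts $g_j$ by $\theta$. The second produces, inside $\E_j$, the Gaussian density that undoes this shift. Thus $X_j^Y=X_j$, and \eqref{e.exp} yields
\[
\bE\big[e^{\theta\cdot(\zeta_jx-a_j^{-1}g_j)}\,\big|\,\cF_{j-1}\big]\le e^{k^2|\theta|^2/2}.
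\]
By Jensen's inequality, the same bound holds with $m_j$ in place of $x$. We apply the first bound with $2\theta/\zeta_j$ and the second with $-2\theta/\zeta_j$. The Cauchy-Schwarz inequality and $\zeta_j\ge1/k$ then give \eqref{e.subg}.
\end{proof}

\begin{lemma}[Lipschitz bounds]
\label{l.lip}
Assume \eqref{e.prior} and \eqref{e.diffuse}. If $t\le1$ and $h_{k-1}\le(L+2)\Id$, then each $X_l$ is $C\sqrt N$-Lipschitz in $\omega$, and $w$ is $C\sqrt N$-Lipschitz on $S$.
\end{lemma}

\begin{proof}
The map $\sigma$ is $C$-Lipschitz on $S$, and $\rho:=\max_S|\sigma|\le C\sqrt N$. The function $X_k$ is $\rho$-Lipschitz in $\omega$, and the recursion preserves this property. Let $\bar X:=k^{-1}\sum_{l=1}^kX_l$. Since $x$ has law $P$, \eqref{e.density} shows that $w(x)=\Lambda(\sigma(x))$, where $\Lambda(v):=\log\E\,e^{\omega\cdot v-\bar X}$. By Gaussian integration by parts, $v-\nabla\Lambda(v)$ is an average of $\nabla\bar X$. Hence $|\nabla\Lambda|\le2\rho$ on the ball of radius $\rho$.
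\end{proof}

The last lemma says that a polynomial with small derivatives can be estimated from a very noisy observation of its argument.

\begin{lemma}[Unbiased estimators]
\label{l.hermite}
Let $\varphi$ be a polynomial from $\R^N$ to a Euclidean space, let $\eta>0$, and let $\gamma$ be a standard Gaussian vector. There is a polynomial $\widehat\varphi$ such that, for every $u\in\R^N$,
\[
\widehat\varphi(u+\eta^{-1/2}\gamma)=\varphi(u)+\eta^{-1/2}D\varphi(u)\gamma+\sum_{j\ge2}R_j,
\]
where $R_j$ lies in the $j$-th Wiener chaos of $\gamma$ and $\E|R_j|^2=\eta^{-j}|D^j\varphi(u)|^2/j!$.
\end{lemma}

\begin{proof}
Set $\widehat\varphi(y):=\E'\varphi(y+\mathrm i\,\eta^{-1/2}\gamma')$, with $\gamma'$ an independent copy of $\gamma$. Expand $\varphi$ around $u$, and recall that $\E'(\gamma+\mathrm i\gamma')^{\otimes j}$ is the $j$-th Hermite tensor.
\end{proof}

We will use three standard facts about entropy. Let $y$ be a function of $(\omega,x)$ with values in $\conv S$, and let $U=y+\eta^{-1/2}\gamma$ with $\gamma$ independent of $(\omega,x)$. We call $U$ a \emph{noisy copy} of $y$. First,
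\begin{equation}
\label{e.info}
\bE\,\KL\big(\mathrm{law}(\omega,x\,|\,U)\,\big|\,\mathrm{law}(\omega,x)\big)\le\tfrac12\eta K^2N.
\end{equation}
The same bound holds conditionally on $\cF_l$, and it holds with $2\eta$ for two independent noisy copies. Second, $\int\phi\,d\nu\le\KL(\nu\,|\,\mu)+\log\int e^\phi d\mu$; we call this the entropy inequality. Third, the standard Gaussian measure $\mu$ satisfies $W_1(\nu,\mu)^2\le2\KL(\nu\,|\,\mu)$, see \cite{Tal96}.

\section{Closing the equation}
\label{s.hj}

In view of \eqref{e.deriv}, we have to show that $\bE|\bE[\Phi(x)\,|\,\cF_l]|^2$ is close to $\sH(Q_l)$ for most $l$. Note that $\sH(Q_l)$ is the value that $\bE|\Phi(m_l)|^2$ would take if $m_l$ were Gaussian. The vector $m_l$ is not Gaussian, and the matrix $m_lm_l^\t$ is far from its expectation. We will show that these two facts cannot be detected by an observer who only has a small amount of information per spin. By Lemma~\ref{l.hermite}, such an observer knows the derivatives that enter the computation.

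\begin{proof}[Proof of Proposition~\ref{p.hj}]
Fix $(t,h)\in[0,1]\times\mathcal C$, so that $a_j\ge k^{-2}\Id$ for every $j$. Set
\[
\eta:=k^{-24},\qquad\tau:=k^{-4},\qquad\Delta_l:=N^{-1}\bE|m_{l+1}-m_l|^2.
\]
We have $\eps\eta^{-p}\le k^{-1}$ and $\sum_l\Delta_l\le K$. In the first three steps we fix $l\le k-3$ and write $m:=m_l$.

\smallskip

\emph{Step 1.} We move the conditional expectation inside $\Phi$. With $r:=\bE[\Phi(x)\,|\,\cF_l]-\Phi(m)$, we show that
\begin{equation}
\label{e.thermal}
\bE|r|^2\le CN\big(\Delta_l+k^{-2}\big).
\end{equation}
Let $V$ be a noisy copy of $x$, and set $m^+:=\bE[x\,|\,\cF_l,V]$. We apply the entropy inequality conditionally on $\cF_l$ and $V$, use \eqref{e.subg} with $j=l+1$, and optimize over $\theta$. Together with \eqref{e.info}, this gives
\[
\bE\big|\bE[x-m_{l+1}\,|\,\cF_l,V]\big|^2\le Ck^4\eta N.
\]
Writing $x-m=(x-m_{l+1})+(m_{l+1}-m)$, we deduce that
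\begin{equation}
\label{e.robust}
\bE|m^+-m|^2\le CN\big(\Delta_l+k^{-2}\big).
\end{equation}
Consider the polynomial vector field, with $\cF_l$-measurable coefficients,
\[
\varphi(u):=\int_0^1D\Phi\big(m+s(u-m)\big)^\t r\,ds.
\]
We have $(x-m)\cdot\varphi(x)=r\cdot(\Phi(x)-\Phi(m))$, and the expectation of this quantity is $\bE|r|^2$. By \eqref{e.diffuse}, on $\conv S$ we have $|\varphi|\le K|r|$ and $|D^j\varphi|\le\eps|r|$ for $j\ge1$. Since $x-m^+$ is orthogonal to $\widehat\varphi(V)$,
\[
\bE|r|^2=\bE\big[(m^+-m)\cdot\varphi(x)\big]+\bE\big[(x-m^+)\cdot(\varphi(x)-\widehat\varphi(V))\big].
\]
Lemma~\ref{l.hermite} gives $\bE|\varphi(x)-\widehat\varphi(V)|^2\le C\eps^2\eta^{-p}\,\bE|r|^2$. The Cauchy-Schwarz inequality and \eqref{e.robust} now imply \eqref{e.thermal}.

\smallskip

\emph{Step 2.} Let $U$ be a noisy copy of $m$. We show that every symmetric matrix $B(U)$ which is a measurable function of $U$, and has operator norm at most one, satisfies
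\begin{equation}
\label{e.quenched}
\big|\bE\big[B(U)\cdot(mm^\t-Q_l)\big]\big|\le CN\big(\Delta_l+k^{-1}\big).
\end{equation}
Let $j\in\{l+1,l+2\}$, and first let $B$ be deterministic. Consider the system in which $g_j$ is replaced by $g_j+\tau Ba_j^{-1}g_j$. This adds $\tau B\cdot M_j$ to the exponent in \eqref{e.recursion}, and changes $a_j$ into
\[
a_j+2\tau B+\tau^2Ba_j^{-1}B.
\]
Denote by $G^B$, $w^B$ and $X_1^B$ the corresponding objects, and by $G$ the unperturbed value $G(t,h)$. By Proposition~\ref{p.convex}, the function $G$ lies below its tangent planes. Using Lemma~\ref{l.deriv} and $0\le\bE M_j\le\Sigma$, we get
\begin{equation}
\label{e.tangentB}
G^B-G\le\tau B\cdot\bE M_j+C\tau^2k^2N.
\end{equation}
Set
\[
\phi_B:=w^B(x)-w(x)+X_1^B-X_1.
\]
Under $\bP$ the variable $x$ has law $P$ and $(Z,g_0)$ has its original law, so $\bE\phi_B=G^B-G$. Applying \eqref{e.exp} at level $1$ with $Y=\tau B\cdot M_j-w^B(x)+w(x)$, we find
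\begin{equation}
\label{e.expB}
\bE\exp\big(k^{-1}(\tau B\cdot M_j-\phi_B)\big)\le1.
\end{equation}

We now let $B$ depend on $U$. The entropy inequality for the law of $(\omega,x)$ given $U$, together with \eqref{e.info} and \eqref{e.expB}, yields
\[
\tau\,\bE[B(U)\cdot M_j]\le\bE[\phi_{B(U)}]+Ck\eta N.
\]
By Lemma~\ref{l.lip}, $\phi_B$ is the sum of two $C\sqrt N$-Lipschitz functions. One is a function of $x$, and the other is a function of the standard Gaussian vector that generates $(Z,g_0)$. We compare the laws of these two variables given $U$ with their unconditional laws, using \eqref{e.prior} and the Gaussian transport inequality respectively. By \eqref{e.info} and Jensen's inequality,
\[
\bE[\phi_{B(U)}]\le\bE\big[G^{B(U)}-G\big]+C\eta^{\frac14}N.
\]
We combine the last two displays with \eqref{e.tangentB}, and do the same for $-B$. This gives
\begin{equation}
\label{e.concM}
\big|\bE\big[B(U)\cdot(M_j-\bE M_j)\big]\big|\le\frac{CN}\tau\big(k\eta+\eta^{\frac14}+\tau^2k^2\big)\le\frac{CN}{k^2}.
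\end{equation}
By \eqref{e.ibp},
\[
k\,\bE[M_{l+2}-M_{l+1}\,|\,\cF_l]=\bE[m_{l+1}m_{l+1}^\t\,|\,\cF_l].
\]
The right side exceeds $mm^\t$ by a nonnegative matrix whose trace has expectation $N\Delta_l$. Since $U$ and $(\omega,x)$ are independent given $\cF_l$, the estimate \eqref{e.quenched} follows from \eqref{e.concM}.

\smallskip

\emph{Step 3.} We show that $m$ obeys Wick's formula, in the sense that
\begin{equation}
\label{e.wick}
\big|\bE|\Phi(m)|^2-\sH(Q_l)\big|\le CN\big(\Delta_l+k^{-1}\big).
\end{equation}
For $0\le j\le p+1$ and $s\in[0,1]$, set
\[
\Psi_j:=(Q_l^{1/2})^{\otimes j}D^j\Phi,\qquad v_j(s):=\bE|\Psi_j(sm)|^2.
\]
We regard $\Psi_j$ as a polynomial with values in a Euclidean space. Since $Q_l\le K\,\Id$, it satisfies \eqref{e.diffuse} with $K$ and $\eps$ multiplied by $C$. Fix $j\le p$ and $s$, and define
\[
\varphi(u):=D\Psi_j(su)^\t\,\Psi_j(su),\qquad A(u):=D\Psi_j(su)^\t\,D\Psi_j(su).
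\]
With these definitions,
\begin{equation}
\label{e.v}
v_j'(s)=2\,\bE[m\cdot\varphi(m)],\qquad v_{j+1}(s)=\bE[A(m)\cdot Q_l].
\end{equation}
The contraction of $D^a\Psi_j$ with $D^b\Psi_j$ over the target space has Euclidean norm at most $|D^a\Psi_j|_a\,|D^b\Psi_j|_0$. On $\conv S$, this is at most $C\eps\sqrt N$ when $a\ge2$. Recall that $0\in\conv S$. The Leibniz rule then shows that, on $\conv S$ and for every $i\ge1$,
\begin{gather*}
|\varphi|\le C\sqrt N,\qquad0\le A\le C_0\Id,\\
|D\varphi-sA|+|D^{i+1}\varphi|+|D^iA|\le C\eps\sqrt N,
\end{gather*}
where $C_0$ depends only on $p$ and $K$. Let $B=B(U)$ be the Euclidean projection of $\widehat A(U)$ onto the convex set $\{0\le B\le C_0\Id\}$. The degree of $A$ is at most $2p-2$, so Lemma~\ref{l.hermite} gives
\begin{equation}
\label{e.AB}
\bE|A(m)-B|^2\le C\eps^2\eta^{2-2p}N.
\end{equation}
Let $U'$ be a second noisy copy of $m$, with independent noise, and define $R$ by
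\begin{equation}
\label{e.R}
\widehat\varphi(U')-sBU'=\varphi(m)-sBm+R.
\end{equation}
We apply Lemma~\ref{l.hermite} conditionally on $(m,U)$. The first-order term of $R$ has coefficient $\eta^{-1/2}(D\varphi(m)-sB)$, and so by \eqref{e.AB},
\[
\bE|R|^2\le C\eps^2\eta^{-2p}N\le CNk^{-2}.
\]
Let $b:=\bE[m\,|\,U,U']=\bE[x\,|\,U,U']$. As $P$ is centered, $|b|$ is at most the $W_1$ distance between $P$ and the law of $x$ given $(U,U')$. Thus $\bE|b|^2\le C\sqrt\eta\,N$ by \eqref{e.prior} and \eqref{e.info}. The left side of \eqref{e.R} is a function of $(U,U')$, hence is orthogonal to $m-b$. Therefore
\[
\bE\big[m\cdot(\varphi(m)-sBm)\big]=\bE\big[b\cdot(\varphi(m)-sBm)\big]-\bE\big[(m-b)\cdot R\big]=O(N/k).
\]
By \eqref{e.quenched} applied to $B/C_0$, and then by \eqref{e.AB} and $|Q_l|\le K\sqrt N$,
\[
\bE[m\cdot Bm]=\bE[A(m)\cdot Q_l]+O\big(N(\Delta_l+k^{-1})\big).
\]
Inserting the last two displays into \eqref{e.v}, we obtain
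\[
v_j'(s)=2s\,v_{j+1}(s)+O\big(N(\Delta_l+k^{-1})\big).
\]
Since $v_{p+1}=0$, the derivative of
\[
s\mapsto\sum_{j=0}^p\frac{(1-s^2)^j}{j!}\,v_j(s)
\]
is $O(N(\Delta_l+k^{-1}))$. This function equals $\sH(Q_l)$ at $s=0$ and $\bE|\Phi(m)|^2$ at $s=1$, which proves \eqref{e.wick}.

\smallskip

\emph{Step 4.} By \eqref{e.thermal}, \eqref{e.wick} and the bound $|\Phi|\le K\sqrt N$, we have for every $l\le k-3$ that
\[
\Big|\bE\big|\bE[\Phi(x)\,|\,\cF_l]\big|^2-\sH(Q_l)\Big|\le CN\big(\sqrt{\Delta_l}+k^{-1}\big).
\]
For the two remaining values of $l$, the left side is $O(N)$. We average over $l$ and use $k^{-1}\sum_l\sqrt{\Delta_l}\le\sqrt{K/k}$. In view of \eqref{e.deriv}, the proposition follows.
\end{proof}

\section{The variational formula}
\label{s.hopf}

As there is no limit equation in a fixed space, we pass from Proposition~\ref{p.hj} to Theorem~\ref{t.hopf} directly, by convexity. We need one property of the nonlinearity. For a matrix $Q\ge0$ and $v\in\R^N$, differentiating \eqref{e.H} gives
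\[
v\cdot\nabla\sH(Q)v=\sum_{j=1}^p\frac1{(j-1)!}\,D^j\Phi(0)[v]\cdot Q^{\otimes(j-1)}D^j\Phi(0)[v].
\]
Tensor powers preserve the order on nonnegative matrices. Hence, by \eqref{e.diffuse},
\begin{equation}
\label{e.monotone}
0\le Q\le Q'\le K\,\Id\quad\implies\quad0\le\nabla\sH(Q)\le\nabla\sH(Q')\le L\,\Id.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{t.hopf}]
\emph{Step 1.} We bound $F(1,0)$ from above. Let $Q:=\nabla_hF(1,h^\circ)$. This path belongs to $\cQ$ and satisfies $Q_{k-1}\le\Sigma$. By convexity, for every $h\in\cQ$,
\[
\psi(h)\ge F(1,h^\circ)-\partial_tF(1,h^\circ)+\la h-h^\circ,Q\ra.
\]
We have $F(1,0)\le F(1,h^\circ)$ by \eqref{e.deriv}, and $\la h^\circ,Q\ra\le KN/k$. Proposition~\ref{p.hj} at the point $(1,h^\circ)$ thus yields
\[
F(1,0)\le\inf_{h\in\cQ}\big(\psi(h)-\la h,Q\ra+\sH(Q)\big)+CNk^{-\frac12}.
\]

\emph{Step 2.} We bound $F(1,0)$ from below. Fix any $Q\in\cQ$ with $Q_{k-1}\le\Sigma$. Let $h$ minimize $\psi-\la\cdot,Q\ra$ over the compact convex set $\mathcal C$, and set $Q':=\nabla\psi(h)$. Define
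\[
h'_l:=\int_0^1\nabla\sH\big((1-s)Q_l+sQ'_l\big)\,ds,
\]
so that $\sH(Q')-\sH(Q)=\la h',Q'-Q\ra$. By \eqref{e.monotone}, the path $h^\circ+h'$ lies in $\mathcal C$. The minimality of $h$ therefore gives $\la h^\circ+h'-h,Q'-Q\ra\ge0$, whence
\[
\sH(Q')-\la h,Q'\ra\ge\sH(Q)-\la h,Q\ra-KN/k.
\]
We now use the tangent plane of $F$ at $(0,h)$, and Proposition~\ref{p.hj} at that point:
\begin{align*}
F(1,0)&\ge\psi(h)+\partial_tF(0,h)-\la h,Q'\ra\\
&\ge\psi(h)-\la h,Q\ra+\sH(Q)-CNk^{-\frac12}.
\end{align*}
Since $h\in\cQ$ and $Q$ was arbitrary, the proof is complete.
\end{proof}

\section{Application to hypergraphs}
\label{s.graphs}

In this section $P$ is the uniform measure on $\{\pm1\}^N$ and $\Phi(x)=(\sqrt{s_e}\,x_e)_e$, so that $G(\Phi)=Nf(s)$. Let $\psi_1$ be the function $\psi$ for $N=1$. Let $\cQ_1$ be the set of paths $0\le q_0\le\dots\le q_{k-1}\le1$. For $q\in\cQ_1$, set
\[
\psi_1^*(q):=\sup_{0\le h_0\le\dots\le h_{k-1}}\big(\la h,q\ra-\psi_1(h)\big).
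\]

\begin{proposition}[Arbitrary weights]
\label{p.profile}
There exists $C(p,K)<\infty$ such that the following holds. Assume that $\sum_{e\ni i}s_e\le K$ and $\sum_{e\supseteq\{i,j\}}s_e\le\delta$ for all $i$ and $j\ne i$, and that $C\delta\le k^{-50p}$. Then
\[
\bigg|\sum_es_e-2Nf(s)-\sup_{q^1,\dots,q^N\in\cQ_1}\Big(\frac1k\sum_{l=0}^{k-1}\sum_es_e\prod_{i\in e}q^i_l-\sum_{i=1}^N\psi_1^*(q^i)\Big)\bigg|\le\frac{CN}{\sqrt k}.
\]
\end{proposition}

\begin{proof}
For $u\in[-1,1]^N$ and $v\in(\R^N)^{\otimes a}$, the Cauchy-Schwarz inequality gives
\[
\big|D^j\Phi(u)[v]\big|^2\le C\sum_es_e\sum_{\substack{i_1,\dots,i_a\in e\\\text{distinct}}}v_{i_1\dots i_a}^2.
\]
The right side is at most $CN|v|^2$ for $a=0$, at most $C|v|^2$ for $a=1$, and at most $C\delta|v|^2$ for $a\ge2$. Theorem~\ref{t.hopf} thus applies, with a larger $K$ and with $\eps=C\sqrt\delta$. It remains to simplify its conclusion.

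For a matrix $0\le Q\le\Id$, we have $\sH(Q)=\sum_es_e\operatorname{per}\big((Q_{ij})_{i,j\in e}\big)$, where $\operatorname{per}$ is the permanent. Writing $s^{(2)}_{ij}:=\sum_{e\supseteq\{i,j\}}s_e$, we obtain
\[
\Big|\sH(Q)-\sum_es_e\prod_{i\in e}Q_{ii}\Big|\le C\sum_{i\ne j}s^{(2)}_{ij}|Q_{ij}|\le C\sqrt{\delta N}\,|Q|\le C\sqrt\delta\,N.
\]
If $h$ is a path of diagonal matrices, then $w=0$ by symmetry and the recursion factorizes, so $\psi(h)=\sum_i\psi_1(h_{ii})$. For a general path, convexity and invariance under sign changes give $\psi(h)\ge\sum_i\psi_1(h_{ii})$. Hence, for every path $Q$,
\[
\inf_{h\in\cQ}\big(\psi(h)-\la h,Q\ra\big)\le-\sum_i\psi_1^*(Q_{ii}),
\]
with equality if $Q$ is diagonal. Up to an error $C\sqrt\delta\,N$, the supremum in Theorem~\ref{t.hopf} can therefore be restricted to diagonal paths. This gives the stated formula.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t.parisi}]
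\emph{Step 1.} We take $K=1+\xi'(1)$. If $s$ is $\xi$-regular and $q\in[0,1]^N$, the inequality between arithmetic and geometric means gives
\[
\sum_es_e\prod_{i\in e}q_i\le\sum_e\frac{s_e}{|e|}\sum_{i\in e}q_i^{|e|}=\sum_{i=1}^N\xi(q_i),
\]
with equality when all the $q_i$ coincide. By Proposition~\ref{p.profile}, whenever $C\delta\le k^{-50p}$ we have $|f(s)-\cP_k(\xi)|\le Ck^{-1/2}$, where
\[
\cP_k(\xi):=\frac{\xi(1)}2-\frac12\sup_{q\in\cQ_1}\Big(\frac1k\sum_{l=0}^{k-1}\xi(q_l)-\psi_1^*(q)\Big).
\]
This number does not depend on the hypergraph. The estimate applies in particular to the mixed $p$-spin model, for which $\delta=O(1/N)$. Letting $N\to\infty$ in that model, we find $|\cP(\xi)-\cP_k(\xi)|\le Ck^{-1/2}$. Choosing the largest admissible $k$ gives
\[
|f(s)-\cP(\xi)|\le C\delta^{\frac1{100p}}.
\]
If no $k\ge3$ is admissible, this bound is trivial, since both numbers lie in $[0,\xi(1)/2]$.

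\smallskip

\emph{Step 2.} For all weights, $w=0$ is optimal in \eqref{e.G}. Lemma~\ref{l.concave} below then shows that $f$ is concave in $s$. Taking $M$ disjoint copies of the hypergraph does not change $f$. Averaging the resulting weights over all permutations of the $MN$ sites cannot decrease $f$, and produces the mixed $p$-spin model with the same $\xi$. Letting $M\to\infty$ gives $f(s)\le\cP(\xi)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c.ea}]
The first assertion is Theorem~\ref{t.parisi} with $p=2$ and $\delta=\beta^2/D$. The ground state energy lies between $f_{\mathsf G}(\beta)/\beta$ and $(f_{\mathsf G}(\beta)+\log2)/\beta$. Letting $\beta\to\infty$ shows that it is at most $\mathsf P_*$. Letting first $D\to\infty$ and then $\beta\to\infty$ gives the convergence. For the monotonicity, note that deleting the edges in one direction of the $(d+1)$-dimensional torus leaves $\ell$ copies of the $d$-dimensional torus. Give weight $\beta^2/(2d)$ to the remaining edges. The average of these weights over the deleted direction is $\beta^2/(2d+2)$ on every edge, and we conclude by the concavity of $f$.
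\end{proof}

\appendix

\section{Concavity in the covariance}
\label{s.convex}

We deduce Proposition~\ref{p.convex} from a statement without levels. Step~2 of the proof is an instance of the matrix-valued Brascamp-Lieb inequality of Cordero-Erausquin \cite{Cordero}, which builds on work of Raufi, and we follow the $L^2$ method used there.

\begin{lemma}
\label{l.concave}
Let $\pi$ be a probability measure with full support on a finite set $\mathcal T$. Let $z_0$ be a random vector of $\R^{\mathcal T}$ with a log-concave, possibly degenerate, law. Let $g_R$ be an independent centered Gaussian vector with covariance $R$. With $\Lambda(z):=\log\sum_{y\in\mathcal T}e^{z_y}$, the function
\[
R\mapsto\inf_{w\in\R^{\mathcal T}}\big(\E\,\Lambda(z_0+g_R-w)+\pi\cdot w\big)
\]
is concave on the cone of nonnegative symmetric matrices.
\end{lemma}

\begin{proof}
The expectation is Lipschitz in $R$, uniformly in $w$, so it is enough to work with positive definite $R$. The infimum is attained, as at the beginning of Section~\ref{s.basic}. Write $\mu:=\nabla\Lambda$ and $\Gamma:=\nabla^2\Lambda=\diag(\mu)-\mu\mu^\t$.

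\smallskip

\emph{Step 1.} Fix $R$, a minimizer $w$, and a symmetric matrix $B$, whose diagonal we denote by $b$. For $u\in\R^{\mathcal T}$, evaluate the expression in the infimum along the line
\[
s\mapsto\big(R+sB,\ w+s(\tfrac12b-u)\big).
\]
This gives a smooth function of $s$ which touches the infimum from above at $s=0$. A continuous function that can be touched from above at every point by a smooth function with nonpositive second derivative is concave. It thus suffices to find $u$ for which the second derivative at $s=0$ is nonpositive.

This second derivative is $\E\,\mathcal D^2\Lambda(z)$, where $z:=z_0+g_R-w$ and $\mathcal D:=\frac12B\cdot\nabla^2+(u-\frac12b)\cdot\nabla$. We compute
\[
\mathcal D\Lambda=-\tfrac12\mu\cdot B\mu+u\cdot\mu,\qquad\mathcal D\mu=\nabla\mathcal D\Lambda=-\Gamma(B\mu-u),
\]
and so $\mathcal D^2\Lambda=(B\mu-u)\cdot\Gamma(B\mu-u)-\frac12\tr(B\Gamma B\Gamma)$. We have to prove that
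\begin{equation}
\label{e.bl}
\min_u\E\big[(B\mu-u)\cdot\Gamma(B\mu-u)\big]\le\tfrac12\,\E\tr(B\Gamma B\Gamma).
\end{equation}

\emph{Step 2.} Let $E$ be the orthogonal complement of the constants in $\R^{\mathcal T}$, with an orthonormal basis $(e_i)$. The functions $\mu$ and $\Gamma$ depend only on the projection of $z$ onto $E$, and $\Gamma$ is positive definite on $E$. This projection has a density $e^{-V}$, with $V$ smooth and convex. We equip vector fields on $E$ with the scalar product $(v,v'):=\E[v\cdot\Gamma v']$. The adjoint of $\partial_i$ is $-(\partial_i+A_i)$, where $A_i:=\Gamma^{-1}\partial_i\Gamma-\partial_iV$. Let $\mathcal L:=\sum_i(\partial_i+A_i)\partial_i$. For smooth compactly supported $v$, two integrations by parts give
\begin{equation}
\label{e.bochner}
(\mathcal Lv,\mathcal Lv)=\sum_{i,j}(\partial_i\partial_jv,\partial_i\partial_jv)-\sum_{i,j}\big((\partial_jA_i)\partial_iv,\partial_jv\big).
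\end{equation}
We have
\[
-\Gamma\,\partial_jA_i=(\partial_i\partial_jV)\,\Gamma+(\partial_j\Gamma)\Gamma^{-1}(\partial_i\Gamma)-\partial_i\partial_j\Gamma.
\]
The first term contributes a nonnegative amount to \eqref{e.bochner}. To compute the other two, view $e_i$ as a function on $\mathcal T$, and let $\bar e_i$ be this function centered under $\mu$. The derivatives of $\Lambda$ are the cumulants of these functions under $\mu$. Since $E$ and the constants span all functions on $\mathcal T$, the entry $(c,d)$ of $(\partial_j\Gamma)\Gamma^{-1}(\partial_i\Gamma)$ is the covariance of $\bar e_j\bar e_c$ and $\bar e_i\bar e_d$. Subtracting the fourth cumulant leaves
\[
\Gamma_{ij}\Gamma_{cd}+\Gamma_{ic}\Gamma_{jd}.
\]
If $J$ denotes the symmetric part of the Jacobian matrix of $v$, then \eqref{e.bochner} implies
\begin{equation}
\label{e.curv}
(\mathcal Lv,\mathcal Lv)\ge2\,\E\tr(J\Gamma J\Gamma).
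\end{equation}
Let $\phi$ be the projection of $B\mu-u$ onto $E$, where $u$ is chosen so that $\phi$ is orthogonal to the constant vector fields. The Jacobian matrix of $B\mu$ is $B\Gamma$, and $\Gamma B\Gamma$ is symmetric. By the Cauchy-Schwarz inequality and \eqref{e.curv},
\[
(\phi,\mathcal Lv)^2=\big(\E\tr(\Gamma B\Gamma J)\big)^2\le\tfrac12\,\E\tr(B\Gamma B\Gamma)\ (\mathcal Lv,\mathcal Lv).
\]
This proves \eqref{e.bl} once we know that the fields $\mathcal Lv$ are dense in the orthogonal complement of the constants. Let $v'$ be square integrable and orthogonal to all of them. By elliptic regularity, $v'$ is smooth and $\mathcal Lv'=0$. Testing this equation against $\chi^2v'$, for a smooth cutoff function $\chi$, gives
\[
\sum_i(\chi\partial_iv',\chi\partial_iv')\le4\sup|\nabla\chi|^2\,(v',v').
\]
Letting $\chi$ increase to $1$ with $\sup|\nabla\chi|\to0$ shows that $v'$ is constant.
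\end{proof}

\begin{proof}[Proof of Proposition~\ref{p.convex}]
We must show that $G(t,h)$ is concave. We use the representation of \eqref{e.recursion} by a Ruelle cascade. Consider the tree whose leaves are the elements $\alpha\in\mathbb N^{k-1}$. Independently for each vertex of depth $l-1$, label the edges to its children by $\theta_i^{-1/\zeta_l}$, where $\theta_1<\theta_2<\cdots$ are the points of a standard Poisson process on $(0,\infty)$. Let $v_\alpha$ be the product of the labels on the path to $\alpha$. Attach an independent copy of $g_l$ to each vertex of depth $l$, and let $g_\alpha$ be the sum of these vectors along the path to $\alpha$. By \cite[Section~2.3, Theorem~2.9]{Panbook}, the variable $\log\sum_\alpha v_\alpha$ is integrable, and
\begin{equation}
\label{e.rpc}
X_0+\E\log\sum_\alpha v_\alpha=\E\log\sum_{\alpha,x}v_\alpha P(x)\,e^{\sqrt t\,Z\cdot\Phi(x)+g_\alpha\cdot x-w(x)}.
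\end{equation}

Keep only the first $M$ children of each vertex, and let $X^{(M)}(t,h,w)$ be the resulting right side of \eqref{e.rpc}. This quantity is unchanged if we relabel the retained children of each vertex in uniformly random order. After the relabeling, the vector $(\log\theta_i)_{i\le M}$ has density proportional to
\[
y\mapsto\exp\Big(\sum_{i=1}^My_i-e^{\max_iy_i}\Big),
\]
which is symmetric and log-concave. We can therefore apply Lemma~\ref{l.concave} on $\mathcal T=S\times\{1,\dots,M\}^{k-1}$, with $z_0(x,\alpha)=\log(v_\alpha P(x))$ and with $\pi$ the product of $P$ and the uniform measure. The expression to be minimized is convex in $w$ and invariant under the automorphisms of the finite tree. Hence the infimum may be restricted to functions $w$ that do not depend on $\alpha$. The covariance of the Gaussian field is linear in $(t,h)$, so
\[
(t,h)\mapsto\inf_{w\in\R^S}\Big(X^{(M)}(t,h,w)+\int w\,dP\Big)
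\]
is concave. As $M\to\infty$, $X^{(M)}$ increases to the right side of \eqref{e.rpc}. These functions are convex in $w$, and the limiting expression in the infimum is coercive modulo constants, so the infima converge. Their limit is $G(t,h)$ plus a constant, which is therefore concave.
\end{proof}

\end{document}
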